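\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\matp}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\title[Moments of $H$-selfadjoint Wigner matrices]
{On the moments of a class of $H$-selfadjoint Wigner matrices: a proof by induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a real Wigner matrix, with entries having all moments finite, whose first row is multiplied by a real number $d\neq0$. Pagacz and Wojtylak proved that the corner entry of $X^n$ converges in $L^2$ to a weighted count of Dyck paths. A short proof by induction on $n$ is given, which uses neither the classification of closed words nor the semicircle law. It yields the rate $N^{-1/2}$ in every $L^p$, $p<\infty$. Their theorem on the Weyl function and the outlying eigenvalues is then deduced. Only the real outliers, for $d>2$, need a further result on random matrices, namely the classical limit of the norm.
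\end{abstract}

\maketitle

\section*{Introduction}

This note concerns the random matrices
$$
X_N^{(d)}=H_N^{(d)}W_N,\qquad H_N^{(d)}=\matp{d&0\\0&I_N},
$$
where $d\neq0$ is a fixed real number and $W_N$ is a real Wigner matrix of size $N+1$ whose entries have all moments finite. For $d<0$ the matrix $X_N^{(d)}$ is selfadjoint in an indefinite inner product, see \cite{GLR}. Its outlying eigenvalues are detected by the Weyl function
\begin{equation}\label{weyl}
Q^N_{(d)}(z)=-\Big(e_0^*H_N^{(d)}\big(X_N^{(d)}-z\big)^{-1}e_0\Big)^{-1},
\end{equation}
where $e_0,\dots,e_N$ is the canonical basis. Up to the factor $-d$, the coefficients of $-1/Q^N_{(d)}$ at infinity are the moments $e_0^*(X_N^{(d)})^ne_0$.

Pagacz and Wojtylak \cite[Theorem 5]{PW} proved that these moments converge in $L^2$, to zero for odd $n$ and to a generalized Catalan number $\pi^{(d)}_{n/2}$ for even $n$. From this they derived the limits of $Q^N_{(d)}$ and of the outliers \cite[Theorem 7]{PW}. Their proof follows Wigner's method \cite{Wig}. It sorts closed words into equivalence classes, and takes from \cite[Section 2.1]{AGZ} the description of the dominant classes and their bijection with Dyck paths. This is done once for the mean and once for the second moment. Duy \cite{Duy} treats the case $d=1$ with the same tools.

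The other known approach uses resolvents. Wojtylak \cite{Woj}, for $d=-1$, removes the first row and column and applies the semicircle law to the remaining block. The later paper \cite{PW2} covers more general matrices $H$ by means of the isotropic local law. In both cases a form of the semicircle law has to be proved first, and an additional bound on high moments is needed to pass from resolvents to powers in $L^2$.

Our proof needs none of these results. The idea is to prove a stronger statement, about the whole first column of $(X_N^{(d)})^n$ instead of its top entry. For $d=1$ it says that every power of a Wigner matrix is entrywise close to a multiple of the identity. Let $C$ be the block left after removing the first row and column of $W_N$, and let $b$ be the removed column without its top entry. The first column of $(X_N^{(d)})^{n+1}$ is expressed through the earlier moments and through $C^kb$ and $b^*C^kb$ with $k\le n$. As $C$ is a Wigner matrix independent of $b$, the induction hypothesis lets us replace $C^k$ by a scalar. What remains is the recurrence for the numbers $\pi_n^{(d)}$.

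It is the off-diagonal entries that make the induction close. The usual comparison of $b^*C^kb$ with $N^{-1}\tr C^k$ bounds the error through the higher moment $\tr C^{2k}$, while the entrywise hypothesis controls it at the exponent $k$ itself. No a priori moment bound and no separate computation of the variance are needed.

The separate ingredients are classical. Removing a row and a column is the basis of the resolvent method, see \cite[Section 2.4]{AGZ} and \cite{Woj}. Diagonal and off-diagonal entries of the resolvent are controlled together in the proofs of local laws, e.g.\ in \cite{EYY}. Our induction is a polynomial counterpart of that scheme, in which the self-consistent equation becomes a recurrence and so requires no stability analysis. The order $N^{-1/2}$ for the entries of functions of $W_N$ is also known \cite{PRS,Duy}. The contribution of this note is the short argument.

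Section \ref{S1} contains the recurrence for the limits. In Section \ref{S2} we prove the main result, Theorem \ref{main}, which includes \cite[Theorem 5]{PW}. These two sections are self-contained. In Section \ref{S3} we deduce \cite[Theorem 7]{PW}, quoting for the real outliers the limit of the norm of a Wigner matrix, as is done in \cite{PW}. Section \ref{S4} lists some consequences of the proof.

\section{The limit moments and their recurrence}\label{S1}

A \emph{Dyck path} of length $n$ is a sequence $w=(w_0,\dots,w_n)$ of nonnegative integers with $w_0=w_n=0$ and $|w_{j+1}-w_j|=1$. Let $\xi(w)$ be the number of indices $j<n$ with $w_j=0$. Summing over the Dyck paths of length $n$, put
$$
\rho_n^{(d)}=\sum_w d^{\xi(w)},\qquad s_n=\rho_n^{(1)}.
$$
Thus $\rho_0^{(d)}=1$ and $\rho^{(d)}_n=0$ for odd $n$, while $\rho^{(d)}_{2n}$ is by definition the number $\pi_n^{(d)}$ of \cite{PW}. In particular, $s_{2n}$ is the $n$-th Catalan number. The following standard identity is \cite[Lemma 1]{PW}, indexed by length.

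\begin{lemma}\label{dyck}
For $n\ge0$ one has
$$
\rho^{(d)}_{n+1}=d\sum_{k=0}^{n-1}\rho^{(d)}_{n-1-k}\,s_k .
$$
\end{lemma}

\begin{proof}
Cut a path of length $n+1$ at its first return to zero. The first piece is a step up, a Dyck path of some length $k$ raised by one, and a step down. It contributes exactly one factor $d$. The second piece is an arbitrary Dyck path of length $n-1-k$.
\end{proof}

\section{Powers of Wigner matrices with one rescaled row}\label{S2}

Let $x_{ij}=x_{ji}$ $(0\le i\le j)$ be independent real random variables with mean zero. The off-diagonal ones have a common law with variance one, the diagonal ones have a common law, and
$$
r_k:=\max\{\Ee|x_{00}|^k,\ \Ee|x_{01}|^k\}<\infty,\qquad k=1,2,\dots.
$$
These assumptions are in force from now on. We write
$$
W_N=\frac1{\sqrt N}[x_{ij}]_{i,j=0}^N=\matp{a&b^*\\ b&C},\qquad
X_N^{(d)}=\matp{da&db^*\\ b&C},
$$
usually suppressing the dependence of the number $a$, the vector $b$ and the matrix $C$ on $N$. The norm of $L^p(\mathbb P)$ is denoted by $\|\cdot\|_p$.

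\begin{theorem}\label{main}
For fixed $d\in\Real\setminus\{0\}$, $n\ge0$ and $1\le p<\infty$,
\begin{equation}\label{column}
\max_{0\le i\le N}\Big\|e_i^*\big(X_N^{(d)}\big)^ne_0-\delta_{i0}\,\rho_n^{(d)}\Big\|_p=\mathcal O(N^{-1/2}).
\end{equation}
In particular, $e_0^*(X_N^{(d)})^ne_0$ converges in $L^2(\mathbb P)$ and in probability, to $\pi^{(d)}_{n/2}$ for even $n$ and to $0$ for odd $n$.
\end{theorem}

The only estimate we need is a crude form of the moment inequalities for linear and quadratic forms, cf.\ \cite{Whi}. It will be used with $\ell=1$ and $\ell=2$.

\begin{lemma}\label{forms}
Let $y_1,\dots,y_N$ be i.i.d.\ real random variables with mean zero and all moments finite, and let $(T_{i_1\dots i_\ell})$ be a real random array independent of them. For every even $p\geq 2$,
$$
\Big\|N^{-\ell/2}\sum_{i_1,\dots,i_\ell=1}^N T_{i_1\dots i_\ell}\,y_{i_1}\cdots y_{i_\ell}\Big\|_p
\le K\max_{i_1,\dots,i_\ell}\|T_{i_1\dots i_\ell}\|_p ,
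$$
where $K$ depends only on $\ell$, $p$ and the law of $y_1$.
\end{lemma}

\begin{proof}
Let $M$ be the maximum on the right, which we may assume finite, and let $q=\ell p$. Expand the $p$-th power of the sum. Each term is a product of $p$ entries of $T$ and a monomial $y_{j_1}\cdots y_{j_q}$. By independence and H\"older's inequality, its expectation has modulus at most $M^p\,\Ee|y_1|^q$. The expectation is zero if some index occurs exactly once among $j_1,\dots,j_q$. Each of the other sequences $(j_1,\dots,j_q)$ takes at most $q/2$ values, so there are at most $N^{q/2}q^q$ of them. Hence $K^p=q^q\,\Ee|y_1|^q$ will do.
\end{proof}

For random numbers, vectors or matrices depending on $N$, we write $Y\approx Z$ if for every $p<\infty$ the entries of $Y-Z$ have $L^p$ norms $\mathcal O(N^{-1/2})$, uniformly over the entries. It is enough to check this for even $p$. The relation is transitive and respects sums with a fixed number of terms. It also respects products, in the following sense. If $c$ is a constant and $Z$ is nonrandom with uniformly bounded entries, then
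\begin{equation}\label{product}
m\approx c\ \text{ and }\ Y\approx Z\qquad\text{imply}\qquad mY\approx cZ.
\end{equation}
This follows from $mY-cZ=m(Y-Z)+(m-c)Z$ and the Cauchy--Schwarz inequality, with no independence required. Note also that
\begin{equation}\label{ab}
a\approx0,\qquad b\approx0,\qquad b^*b\approx1.
\end{equation}
The first two relations are immediate. The third is Lemma \ref{forms} with $\ell=1$, $y_i=x_{0i}^2-1$ and $T_i=N^{-1/2}$.

\begin{proof}[Proof of Theorem \ref{main}]
Write $(X_N^{(d)})^ne_0=\matp{m_n\\ v_n}$ with $m_n\in\Real$ and $v_n\in\Real^N$. We have to show that $m_n\approx\rho_n^{(d)}$ and $v_n\approx0$. This is clear for $m_0=1$ and $v_0=0$. Block multiplication gives $v_{n+1}=m_nb+Cv_n$ and $m_{n+1}=dam_n+db^*v_n$, and hence
\begin{equation}\label{rec}
v_{n+1}=\sum_{k=0}^{n}m_{n-k}\,C^kb,\qquad
m_{n+1}=dam_n+d\sum_{k=0}^{n-1}m_{n-1-k}\,b^*C^kb .
\end{equation}

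Assume that the claim holds for the exponents $0,\dots,n$ and for all $d$, and let $k\le n$. The case $d=1$ reads $W_N^ke_0\approx s_ke_0$. The law of $W_N$ is invariant under simultaneous permutations of rows and columns, so the same bound holds for every column:
\begin{equation}\label{scalar}
W_N^k\approx s_kI_{N+1}.
\end{equation}
For $N\ge2$ the matrix $C$ has the law of $(1-1/N)^{1/2}\,W_{N-1}$. Therefore
$$
T:=C^k-s_kI_N\approx0 .
$$
The matrix $T$ is independent of $b=N^{-1/2}[x_{0i}]_{i=1}^N$. Lemma \ref{forms}, applied to each row of $T$ and then to $T$ itself, gives $Tb\approx0$ and $b^*Tb\approx0$. By \eqref{ab},
\begin{equation}\label{key}
C^kb\approx s_kb\approx0,\qquad b^*C^kb\approx s_k\,b^*b\approx s_k .
\end{equation}
Now insert \eqref{key}, $a\approx0$ and $m_j\approx\rho_j^{(d)}$ $(j\le n)$ into \eqref{rec}. By \eqref{product} and Lemma \ref{dyck},
$$
v_{n+1}\approx0,\qquad m_{n+1}\approx d\sum_{k=0}^{n-1}\rho^{(d)}_{n-1-k}\,s_k=\rho^{(d)}_{n+1},
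$$
which completes the induction.
\end{proof}

The relations \eqref{scalar} and \eqref{key} now hold for every $k$. Moreover, for scalars the relation $Y_N\approx c$ gives $\sum_N\Ee|Y_N-c|^4<\infty$, so that $Y_N\to c$ almost surely. Thus the moments in Theorem \ref{main} converge almost surely as well.

\section{Limits of the Weyl functions and of the outliers}\label{S3}

Let $\hat\mu(z)=\int(t-z)^{-1}d\mu(t)$ for a finite measure $\mu$ on $\Real$. Let $\sigma$ be the semicircle law on $[-2,2]$, whose moments are the numbers $s_n$, and put
$$
Q_{(d)}(z)=\frac zd+\hat\sigma(z),\qquad z\in\Comp\setminus[-2,2].
$$
If $z=w+1/w$ with $|w|>1$, then $\hat\sigma(z)=-1/w$ and $Q_{(d)}(z)=(w^2+1-d)/(dw)$. So $Q_{(d)}$ has zeros exactly when $|d-1|>1$, and they are
$$
z^\pm_{(d)}=\pm\frac{|d|}{\sqrt{1-d}}\,\ii\quad(d<0),\qquad
z^\pm_{(d)}=\pm\frac{d}{\sqrt{d-1}}\quad(d>2).
$$
For $d<0$ put $[x,y]=y^*(H_N^{(d)})^{-1}x$. Following \cite{Woj}, an eigenvalue of $X_N^{(d)}$ in the closed upper half-plane is of \emph{nonpositive type} if it has an eigenvector $x$ with $[x,x]\le0$. Accordingly, we have labelled the nonreal zeros so that $\im z^+_{(d)}>0$. In \cite{PW} the two labels are interchanged.

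\begin{theorem}\label{second}
Under the assumptions of Section \ref{S2}, for $d\in\Real\setminus\{0\}$ the following hold as $N\to\infty$.
\begin{itemize}
\item[(i)] One has $Q^N_{(d)}(z)=-a_N+z/d+\hat\mu_N(z)$, with a real random variable $a_N$ and a random, finitely supported, positive measure $\mu_N$ on $\Real$. Almost surely and in every $L^p$, $p<\infty$,
$$
a_N\to0,\qquad \int t^n\,d\mu_N(t)\to\int t^n\,d\sigma(t),\quad n=0,1,\dots.
$$
\item[(ii)] Almost surely $\mu_N\to\sigma$ weakly.
\item[(iii)] Almost surely $Q^N_{(d)}\to Q_{(d)}$ locally uniformly on $\Comp\setminus\Real$.
\item[(iv)] If $d<0$, then almost surely, for large $N$, the nonreal spectrum of $X_N^{(d)}$ consists of two points $\beta_N$ and $\bar\beta_N$, where $\beta_N$ is the unique eigenvalue of nonpositive type, and $\beta_N\to z^+_{(d)}$.
\item[(v)] If $d>2$, then the largest and the smallest eigenvalue of $X_N^{(d)}$ converge in probability to $z^+_{(d)}$ and $z^-_{(d)}$, respectively.
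\end{itemize}
\end{theorem}

In \cite[Theorem 7]{PW} the convergence is in probability, and (ii)--(v) are stated under the additional condition $r_k\le k^{\mathrm{const}\cdot k}$. The measure $\mu_N$ is the same as there. It is called a probability measure in \cite{PW}, but its mass, which is determined by $Q^N_{(d)}$, equals $b^*b$ and in general only tends to one.

For (v), and nowhere else, we use the classical fact that under the assumptions of Section \ref{S2} the operator norm of $C=N^{-1/2}[x_{ij}]_{i,j=1}^N$ satisfies
\begin{equation}\label{edge}
\|C\|\to2\quad\text{in probability}.
\end{equation}
Under the additional condition on $r_k$ this follows from \cite[Theorem 2.1.22]{AGZ}, the result quoted in \cite{PW}. By \cite{BY}, finite fourth moments suffice.

\begin{proof}
(i) Let $u_1,\dots,u_N$ be an orthonormal basis with $Cu_j=\lambda_ju_j$. Put $a_N=a$ and $\mu_N=\sum_j|u_j^*b|^2\delta_{\lambda_j}$, so that $\hat\mu_N(z)=b^*(C-z)^{-1}b$. The Schur complement of $C-z$ in $X_N^{(d)}-z$ is $da-z-d\hat\mu_N(z)$. With \eqref{weyl} this gives the representation, as an identity of rational functions. It also shows that
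\begin{equation}\label{det}
\det\big(X_N^{(d)}-z\big)=-d\,Q^N_{(d)}(z)\det(C-z)
\end{equation}
outside the spectrum of $C$. The $n$-th moment of $\mu_N$ is $b^*C^nb$, so the limits are given by \eqref{ab} and \eqref{key}. From now on we work on the event of probability one on which all of them hold.

(ii) Probability measures whose moments converge to those of a compactly supported law converge weakly to that law \cite[Theorems 30.1 and 30.2]{Bil}. Apply this to $\mu_N/\mu_N(\Real)$, and note that $\mu_N(\Real)\to1$.

(iii) Pointwise convergence follows from (i) and (ii). It is locally uniform by Vitali's theorem, since $|\hat\mu_N(z)|\le\mu_N(\Real)/|\im z|$.

(iv) By (iii) and Hurwitz's theorem, for large $N$ the function $Q^N_{(d)}$ has a zero $\beta_N$ in the open upper half-plane, with $\beta_N\to z^+_{(d)}$. By \eqref{det} it is an eigenvalue. Let $x$ be a corresponding eigenvector.

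Since $X_N^{(d)}$ is selfadjoint for $[\cdot,\cdot]$, eigenvectors $u,u'$ with eigenvalues $\lambda,\lambda'$ satisfy $(\lambda-\bar\lambda')[u,u']=0$. In particular, $[x,x]=0$, and every eigenvalue in the open upper half-plane is of nonpositive type. Suppose that $\lambda\ne\beta_N$ is of nonpositive type, with an eigenvector $y$ such that $[y,y]\le0$. Then $[x,y]=0$, so the form is nonpositive on the two-dimensional span of $x$ and $y$. But this span contains a nonzero vector $u$ with $e_0^*u=0$, and then $[u,u]>0$, a contradiction. Hence $\beta_N$ is unique. As the matrix is real, its only other nonreal eigenvalue is $\bar\beta_N$.

(v) For $d>0$ the spectrum is real, because $X_N^{(d)}$ is similar to the symmetric matrix $H_N^{(\sqrt d)}W_NH_N^{(\sqrt d)}$. Every subsequence has a further subsequence along which \eqref{edge} holds almost surely, and it suffices to prove almost sure convergence along the latter.

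Fix $0<\eps<z^+_{(d)}-2$. For large $N$ the spectrum of $C$ lies in a fixed compact interval $[-R,R]$ with $2<R<z^+_{(d)}-\eps$. Hence, by (i) and (ii), $Q^N_{(d)}\to Q_{(d)}$ at the points $z^+_{(d)}\pm\eps$. The function $Q_{(d)}$ is strictly increasing on $(2,\infty)$, so for large $N$
$$
Q^N_{(d)}\big(z^+_{(d)}-\eps\big)<0<Q^N_{(d)}\big(z^+_{(d)}+\eps\big).
$$
On $(R,\infty)$ the function $Q^N_{(d)}$ is continuous and strictly increasing. It therefore has exactly one zero there, and this zero is within $\eps$ of $z^+_{(d)}$. By \eqref{det} it is the largest eigenvalue of $X_N^{(d)}$. The same argument on $(-\infty,-R)$ gives the smallest one.
\end{proof}

\section{Concluding remarks}\label{S4}

Averaging the diagonal entries in \eqref{scalar} gives $(N+1)^{-1}\tr W_N^k\approx s_k$. So Wigner's theorem for these matrices, with almost sure convergence, is a by-product of Section \ref{S2}.

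The proof of Theorem \ref{second}(v) uses only the upper bound in \eqref{edge}, and this bound is in turn implied by (v). Indeed, $C$ is a principal submatrix of $H_N^{(\sqrt d)}W_NH_N^{(\sqrt d)}$, so $\|C\|$ is at most the spectral radius of $X_N^{(d)}$ for every $d>2$, and $z^+_{(d)}\to2$ as $d\downarrow2$. Any proof of (v) thus contains that bound.

Finally, Pagacz and Wojtylak observe in \cite[Section 4]{PW} that their count of words does not carry over to
$$
H=\diag(d_0,\dots,d_{\kappa-1})\oplus I_{N+1-\kappa}.
$$
For fixed $\kappa$ and fixed nonzero real $d_0,\dots,d_{\kappa-1}$, the moments in this case follow from \eqref{scalar}:
$$
e_i^*(HW_N)^ne_j\approx\delta_{ij}\,\rho_n^{(d_i)},\qquad 0\le i,j<\kappa .
$$
To see this, substitute $H=I+\sum_l(d_l-1)e_le_l^*$. The left side becomes a sum of a fixed number of terms
$$
(d_{l_1}-1)\cdots(d_{l_t}-1)\,
(e_i^*W_N^{k_0}e_{l_1})(e_{l_1}^*W_N^{k_1}e_{l_2})\cdots(e_{l_t}^*W_N^{k_t}e_j).
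$$
By \eqref{scalar} and \eqref{product}, each $W_N^k$ may be replaced by $s_kI$. Only the terms with $i=l_1=\dots=l_t=j$ remain. For $i=j$ their sum is the same as in the case $\kappa=1$, $d=d_i$, so it equals $\rho_n^{(d_i)}$ by Theorem \ref{main}. The nonreal eigenvalues of such products, for negative $d_l$, are studied in \cite{PW2}.

\end{document}
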